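# Convexifying TCP and NTCP on a common scale: consequences for the optimisation of uncomplicated tumour control in fractionated IMRT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex formulations of biologically-based treatment planning transform the tumour control probability (TCP) and the normal tissue complication probability (NTCP) by two different functions. They therefore say little about criteria that subtract one probability from the other, such as the probability of uncomplicated control $P_+^\delta$. We ask whether one transformation can serve for both. For the linear-quadratic (LQ) Poisson model with at least one clonogen per voxel, the probit of TCP is concave if $\alpha^2n/\beta\ge 6.07\ldots$, and this constant is sharp. The probit of NTCP is convex for independent Lyman–Kutcher–Burman (LKB) organs. For these models, with $\alpha^2n/\beta\ge10$, we prove that $P_+^\delta$ is log-concave where it is positive, for every $0\le\delta\le1/2$. This can fail for $0.99\le\delta<1$. For the Relative Seriality model no common transformation exists in general, and false local maxima do occur. Over convex sets of plans, with convex LQ survival curves, seriality $s\le1$ and $\delta<1$, we determine the exact worst-case value of a false maximum. It is $0.517$ for $\delta=0$ and linear cell kill. For $s>1$ false maxima can have values arbitrarily close to one.

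**Keywords:** Radiotherapy, fluence map optimisation, convex optimisation, uncomplicated tumour control, probit

## 1. Introduction

Fluence maps for intensity-modulated radiation therapy (IMRT) are usually computed by local optimisation methods. It is therefore important to know whether a planning criterion has *false maxima*, that is, local maxima that are not global. Radiobiological criteria are sigmoidal in dose, so this is not evident from their form.

Deasy (1997) and Choi & Deasy (2002) studied the question for TCP and the equivalent uniform dose. Romeijn, Dempsey & Li (2004) showed that many biological criteria become convex after an increasing transformation. Hoffmann, den Hertog, Siem, Kaanders & Huizenga (2008) extended this to fractionated treatments, giving conditions under which $-\ln\mathrm{TCP}$ and $-\ln(1-\mathrm{NTCP})$ are convex. Conic representations of most such criteria were later constructed by ten Eikelder et al. (2021). Ortkamp et al. (2026) compared local and global solutions empirically for data-driven outcome models.

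These transformations handle the product $\mathrm{TCP}(1-\mathrm{NTCP})$, which is the case $\delta=1$ of the probability of uncomplicated control $P_+^\delta$. However, the clinical estimate of Ågren, Brahme & Turesson (1990) is $\delta\approx0.2$, much closer to the difference $P_+^0=\mathrm{TCP}-\mathrm{NTCP}$. Hoffmann et al. (2008, Section 4.9) obtained no convexity guarantee for $-\ln P_+^0$, left $0<\delta<1$ undecided, and suggested using $P_+^1$ instead. We know of no later result for $\delta<1$.

The difficulty is that the two probabilities are convexified on different scales. This leads to two questions that do not appear to have been raised. *Is there a single increasing transformation that makes TCP concave and NTCP convex? If there is none, how good can a false maximum of $P_+^\delta$ be?*

We show that the probit is such a transformation for LQ-Poisson targets and independent LKB organs, under an explicit condition on the fractionation. The same curvature estimates give a convex reformulation of $P_+^\delta$ optimisation for $\delta\le1/2$. We then show that the Relative Seriality model admits no such transformation in general, and answer the second question by a closed-form equation. The construction used for this also settles the case $s>1$, which was left open in Appendix D of Hoffmann et al. (2008).

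## 2. Mathematical definitions

### 2.1. Fluence map optimisation

The dose distribution is $\mathbf D=\mathbf Q\mathbf w$, where $\mathbf Q$ is a nonnegative dose deposition matrix. The bixel weights $\mathbf w\ge0$ range over a convex set of *admissible plans*. Convexity in $\mathbf D$ implies convexity in $\mathbf w$. Local and global maxima always refer to the admissible set.

### 2.2. Radiobiological treatment plan evaluation criteria

*2.2.1. Tumour control.* For $n$ fractions, the LQ-Poisson TCP is

$$T=e^{-W},\qquad W(\mathbf D)=\sum_k c_k\,e^{-E_k(D_k)},\qquad E_k(D)=\alpha_kD+\beta_kD^2/n. \tag{1}$$

The sum runs over the voxels of all targets, with $\alpha_k>0$ and $\beta_k\ge0$. The constant $c_k>0$ is the initial clonogen number of voxel $k$, multiplied by the weight of its target if such weights are used.

Write $\ell(u)=\max\{0,\ln(1/u)\}$. We use two parameters:

$$\kappa=\min_k\left\{\frac{\alpha_k^2n}{2\beta_k}-2\ell(c_k)\right\},\qquad \rho=\max_k\frac{2\beta_k/n}{(\alpha_k+2\beta_kD_{\min}/n)^2}. \tag{2}$$

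Here $D_{\min}\ge0$ is a lower bound on the target doses of all admissible plans; $D_{\min}=0$ is allowed. The term $\ell(c_k)$ vanishes when $c_k\ge1$. Linear cell kill corresponds to $\kappa=\infty$ and $\rho=0$. The condition $\rho<1$ is the convexity condition (13) of Hoffmann et al. (2008), imposed at $D_{\min}$.

*2.2.2. Normal tissue complications.* The overall NTCP is

$$C=1-e^{-Y},\qquad Y=-\sum_j\xi_j\ln(1-\mathrm{NTCP}_j),\qquad \xi_j>0. \tag{3}$$

A single organ, or several independent organs, correspond to $\xi_j=1$. Hoffmann et al. (2008) use fractional weights with sum one.

An *LKB organ* has $\mathrm{NTCP}_j=\Phi(y_j(\mathbf D))$, where $\Phi$ is the standard normal distribution function and

$$y_j=\frac{\mathrm{gEUBED}_a(\mathbf D)-\mathrm{BED}_{50}}{m\,\mathrm{BED}_{50}}.$$

Here $\mathrm{gEUBED}_a$ is the volume-weighted power mean, of order $a\ge1$, of the voxel values $\mathrm{BED}(D)=D(1+D/(n\alpha/\beta))$, and $m>0$. The uncorrected LKB model is the limit $\alpha/\beta\to\infty$.

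A *Relative Seriality (RS) organ* (Källman, Ågren & Brahme 1992) has relative voxel volumes $v_i$, seriality $s>0$ and its own parameters $N_0,\alpha,\beta$. Its NTCP is given by

$$-\ln(1-\mathrm{NTCP}_j^{\,s})=\sum_iv_i\,G\big(\alpha D_i+\beta D_i^2/n-\ln(sN_0)\big),\qquad G(x)=-\ln\big(1-\exp(-e^{-x})\big). \tag{4}$$

We use two facts from Hoffmann et al. (2008, Theorems 4–7). Each $y_j$ is convex. Moreover, $Y$ is convex for any combination of LKB organs and RS organs with $s\le1$.

*2.2.3. Uncomplicated tumour control.* For $0\le\delta\le1$, put $\varepsilon=1-\delta$ and $M=1-C$. Then

$$P=P_+^\delta=\varepsilon(T-C)+\delta T(1-C)=TM-\varepsilon(1-T)(1-M). \tag{5}$$

This function increases with $T$, decreases with $C$, and satisfies $P\le TM$.

## 3. Methods

### 3.1. The convexity defect

We measure curvature as is usual in the theory of convexifiable functions (Avriel et al. 1988). For functions of several variables, primes denote derivatives along a line.

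**Definition 1.** *Let $0\le r<1$. A positive $C^2$ function $F$ has defect at most $r$ at a point if $FF''\ge(1-r)F'^2$ along every line through that point.*

**Lemma 1.** *(a) If positive functions have defect at most $r$ at a point, then so does any positive linear combination of them.*

*(b) If $\kappa>1$, then $W$ has defect at most $1/(\kappa+2\ell(W))$ at every $\mathbf D\ge0$.*

*(c) If $\rho<1$, then $W$ has defect at most $\rho$ wherever all target doses are at least $D_{\min}$.*

*Proof.* Positive factors do not change the defect. By the Cauchy–Schwarz inequality,

$$(1-r)\Big(\sum F_i'\Big)^2\le\sum F_i\cdot\sum(1-r)\frac{F_i'^2}{F_i}\le\sum F_i\cdot\sum F_i'',$$

which proves (a). The $k$th term of $W$ satisfies Definition 1, with equality, for

$$r=\frac{2\beta_k/n}{(\alpha_k+2\beta_kD_k/n)^2}=\frac1{\alpha_k^2n/(2\beta_k)+2E_k}.$$

This gives (c). Since $E_k\ge0$ and $c_ke^{-E_k}\le W$, we have $E_k\ge\ell(W)-\ell(c_k)$, which gives (b). □

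### 3.2. The defect of the Gaussian response

Let $\Psi(y)=-\ln(1-\Phi(y))$, and define $R$ on $(0,\infty)$ by

$$R(\Psi(y))=1-\frac{\Psi(y)\Psi''(y)}{\Psi'(y)^2}.$$

By the chain rule, $\Psi^{-1}(F)$ is convex if and only if $F$ has defect at most $R(F)$ at every point. The following lemma is proved in Appendix A.

**Lemma 2.** *The function $R$ is increasing and takes values in $(0,1)$. With $\kappa_0=1/R(1)$,*

$$\frac1{R(u)}\le\kappa_0+2\ell(u)\qquad(u>0). \tag{6}$$

Explicitly, $\kappa_0=e\,\Phi'(y_1)/y_1=3.035\ldots$, where $y_1=\Phi^{-1}(1-1/e)=0.3374\ldots$. The logarithm in (6) has the same coefficient as that in Lemma 1(b). This is why the probit suits the LQ model.

### 3.3. A test for log-concavity

Let $h(u)=(1-e^{-u})/u$, which is a decreasing function. The following lemma is proved in Appendix C.

**Lemma 3.** *Let $\delta<1$. Suppose that at some point $P>0$, and that $W$ and $Y$ have defects at most $r_T$ and $r_C$. Put $f=(1-r_T)h(W)$ and $g=(1-r_C)h(Y)$. If*

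$$f+g\ge\min\{1,\,T+M\}, \tag{7}$$

*then $(\ln P)''\le0$ along every line through that point.*

## 4. Results

### 4.1. TCP and LKB functions on the probit scale

Theorem 1 (Appendix B) shows that $\Phi^{-1}(\mathrm{TCP})$ is concave on all nonnegative dose distributions if $\kappa\ge\kappa_0$. With at least one clonogen per voxel, this condition reads

$$\alpha_k^2n/\beta_k\ge2\kappa_0=6.07\ldots,$$

and the constant cannot be lowered. The theorem also shows that $\Phi^{-1}(\mathrm{NTCP})$ is convex for any number of LKB organs with $\xi_j\ge1$. For such organs the probit is therefore a common scale.

The two probit criteria are $\Psi^{-1}(W)$ and $\Psi^{-1}(Y)$, and $\Psi^{-1}$ is increasing and concave. Hence both are less convex than the logarithmic criteria, in the sense of Siem, den Hertog & Hoffmann (2008). Hoffmann et al. (2008) obtained an improvement of this kind for TCP only under linear cell kill.

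### 4.2. Uncomplicated tumour control with LKB organs

Let $\kappa\ge5$, and let all organs be LKB organs with $\xi_j\ge1$. Theorem 2 (Appendix C) shows that for every $0\le\delta\le1/2$,

$$\{P_+^\delta>0\}\ \text{is a convex set, and}\ -\ln P_+^\delta\ \text{is convex on it.}$$

Thus every local maximum with a positive value is global. For arbitrary $\delta$ the same holds on the set $\{P_+^\delta>3-2\sqrt2\}$, where $3-2\sqrt2\approx0.172$.

The prostate parameters considered by Hoffmann et al. (2008) are $\alpha=0.15\ \mathrm{Gy}^{-1}$, $\alpha/\beta=3.1$ Gy and $n=30$. They give $\kappa=6.975$ when all $c_k\ge1$, so the theorem applies with the clinical value $\delta=0.2$.

Some restriction on $\delta$ is necessary. Although log-concavity holds at $\delta=0$ and at $\delta=1$, it can fail for every $\delta\in[0.99,1)$.

### 4.3. Uncomplicated tumour control with general organs

Now allow LKB organs and RS organs with $s\le1$, with arbitrary positive weights. For $\delta<1$ and $\rho<1$, let $p^*$ be the unique solution in $(0,1)$ of

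$$(1-\delta)(1+p^*)\ln(1/p^*)=(1-\rho)(1-\delta+\delta p^*). \tag{8}$$

Theorem 3 (Appendix D) shows that for $p\ge p^*$ the requirement $P_+^\delta\ge p$ is equivalent to two explicit convex constraints. It follows that *every local maximum with value at least $p^*$ is global*.

Theorem 4 (Appendix E) shows that no smaller number has this property, for any such $\delta$ and $\rho$. One bixel and one RS organ with $s=1$ suffice to produce false maxima with values arbitrarily close to $p^*$. Rounded values of $p^*$ are given below.

| | $\delta=0$ | $\delta=0.2$ | $\delta=0.5$ | $\delta=0.9$ |
|---|---|---|---|---|
| Linear cell kill, $\rho=0$ | 0.52 | 0.47 | 0.37 | 0.14 |
| Prostate parameters with $D_{\min}=0$, $\rho=0.143$ | 0.58 | 0.53 | 0.42 | 0.16 |

For $\delta=1/2$, equation (8) reduces to $p^*=e^{-(1-\rho)}$.

### 4.4. Obstructions in the Relative Seriality model

For each $s>1$ and each $\delta\in[0,1]$, Theorem 4 gives false maxima with values arbitrarily close to one. In particular, $-\ln(1-\mathrm{NTCP})$ need not be convex when $s>1$.

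Theorem 5 (Appendix E) shows that, already for $s=1$, no strictly increasing transformation makes TCP concave while making the NTCP of every RS organ convex.

## 5. Discussion and conclusions

The existence of a common convexifying scale depends on the normal tissue model. For independent LKB organs the probit provides one when $\kappa\ge\kappa_0$. When $\kappa\ge5$, the clinically estimated $P_+^{0.2}$ can be optimised by convex methods, and need not be replaced by $P_+^1$.

The common scale also permits other models of dependence between control and injury. Let $(Z_1,Z_2)$ be standard bivariate normal with any correlation. The function $\Pr(Z_1\le x,\ Z_2>y)$ is log-concave in $(x,y)$ by Prékopa (1973), and is monotone in each argument. Under the hypotheses of Theorem 1 it therefore remains log-concave after substituting $x=\Phi^{-1}(T)$ and $y=\Phi^{-1}(C)$. Correlations $1$ and $0$ give $\max\{P_+^0,0\}$ and $P_+^1$, respectively.

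For RS organs with $s\le1$, equation (8) supplies a certificate of global optimality. It requires only the value of the local maximum, $\delta$, and the tumour parameter $\rho$. The examples that prove sharpness use a small, steeply responding subvolume. They describe the worst case over the model class, and not the frequency of false maxima in patients.

We have not determined for which $\delta$ between $1/2$ and $0.99$ log-concavity persists. LKB organs with fractional weights are covered by Theorem 3 but not by Theorems 1 and 2. Nonconvex constraints, such as dose-volume constraints, are outside the analysis.

## Appendix A.

This appendix establishes the properties of the Gaussian defect. We use the inequalities of Sampford (1953): the normal hazard rate $\lambda=\Psi'$ satisfies $0<\lambda'<1$ and $\lambda''>0$ on $\mathbb R$. Step 1 concerns the coefficient of variation of a truncated normal variable and is included for completeness; no novelty is claimed for it.

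*Proof of Lemma 2.* All functions below are functions of $y$, and $R$ stands for $R(\Psi(y))$. Put

$$d=\lambda-y,\qquad V=1-\lambda d,\qquad z=d^2/V.$$

Then $\lambda'=\lambda d$, $d'=-V$ and $\lambda''=\lambda V(z-1)$. Sampford's inequalities give $d>0$, $V>0$, $V'<0$ and $z>1$. In particular, $d$ is decreasing and convex.

The numbers $d$ and $V$ are the mean and variance of the density proportional to $e^{-yt-t^2/2}$ on $t>0$. After rescaling by $y$, its moments tend to those of the exponential law as $y\to\infty$. Hence $z\to1$.

We have $1-R=\Psi d/\lambda>0$. Differentiation gives

$$R'=d\left[\frac{1-R}z-R\right],\qquad z'=-\frac dV K,\quad\text{where } K=1+V+d^2-z. \tag{A.1}$$

*Step 1: $z$ is decreasing.* We have $K'=V'-2dV+(d/V)K<(d/V)K$. Suppose $K(y_0)\le0$. Then $K<0$ for $y>y_0$, where also $d/V=z/d>1/d(y_0)$. Thus $K'<K/d(y_0)$, and $K\to-\infty$. This forces $z\to\infty$, a contradiction. Hence $K>0$ and $z'<0$.

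*Step 2: $R$ is increasing.* Let $S=R-1/(1+z)$. By (A.1) and Step 1,

$$R'=-d(1+1/z)S,\qquad S'<-d(1+1/z)S.$$

Suppose $S(y_0)\ge0$. Then $S>0$ and $S'<-d(y_0)S$ for $y<y_0$, so $S\to+\infty$ as $y\to-\infty$. This contradicts $R<1$. Hence $S<0$ and $R'>0$.

*Step 3: a lower bound on $R$.* Convexity gives $d(y-t)\ge d+Vt$. Since $(\ln\lambda)'=d$,

$$1-R=d\int_0^\infty\frac{\lambda(y-t)}{\lambda(y)}\,\mathrm dt\le d\int_0^\infty e^{-d\,t-Vt^2/2}\,\mathrm dt=\frac{\sqrt z}{\lambda(\sqrt z)}.$$

As $\lambda(x)>x$, this shows $R>0$. The inequality $\lambda''(x)>0$ is equivalent to $(\lambda(x)-x)(2\lambda(x)-x)>1$. Take $x=\sqrt z$ and use $\lambda(x)\le x/(1-R)$. We obtain

$$zR(1+R)>(1-R)^2. \tag{A.2}$$

*Step 4.* From (A.1), (A.2) and $\lambda/\Psi=d/(1-R)$,

$$\left(\frac1R+2\ln\Psi\right)'=\frac d{R^2(1-R)}\left[R(1+R)-\frac{(1-R)^2}z\right]>0.$$

Thus $1/R(u)+2\ln u$ is increasing in $u$, which gives (6) for $u\le1$. For $u\ge1$, inequality (6) follows from Step 2. □

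## Appendix B.

The next theorem identifies the probit as a common scale.

**Theorem 1.** *(a) If $\kappa\ge\kappa_0$, then $\Phi^{-1}(T)$ is concave on $\{\mathbf D\ge0\}$. The constant $\kappa_0$ cannot be lowered.*

*(b) If all organs are LKB organs and all $\xi_j\ge1$, then $\Phi^{-1}(C)$ is convex on $\{\mathbf D\ge0\}$.*

*Proof.* (a) We have $\Phi^{-1}(T)=-\Psi^{-1}(W)$. By Lemmas 1(b) and 2, the defect of $W$ is at most $1/(\kappa+2\ell(W))\le R(W)$. This proves concavity.

For sharpness, take one voxel with $c=1$ and $\kappa<\kappa_0$. At $D=0$ we have $W=1$ and

$$WW''=(1-1/\kappa)W'^2<(1-R(1))W'^2.$$

Hence $\Phi^{-1}(T)$ is strictly convex near $D=0$.

(b) Regard $Y=\sum_j\xi_j\Psi(y_j)$ as a function of independent variables $y_j$. The $j$th term has defect at most $R(\Psi(y_j))$. This is at most $R(Y)$, because $\xi_j\ge1$ and $R$ is increasing. By Lemma 1(a),

$$Y\ \text{has defect at most}\ R(Y)\ \text{as a function of}\ \mathbf y. \tag{B.1}$$

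Thus $\Phi^{-1}(C)=\Psi^{-1}(Y)$ is convex in $\mathbf y$. It is increasing in each $y_j$, and each $y_j(\mathbf D)$ is convex. □

For $\xi_j=1$, part (b) also follows from the inequality of Ehrhard (1983), applied to orthants.

## Appendix C.

We first prove the test of Section 3.3, and then apply it to LKB organs.

*Proof of Lemma 3.* Put

$$A=\varepsilon+\delta M,\qquad B=\varepsilon+\delta T,\qquad q=(1-T)(1-M),\qquad\theta=\frac P{\varepsilon q}>0.$$

From (5), $P'=AT'+BM'$ and $P''=AT''+BM''+2\delta T'M'$. The defect bounds give

$$T''\le\frac{T'^2}T\left(1-\frac f{1-T}\right),\qquad M''\le\frac{M'^2}M\left(1-\frac g{1-M}\right).$$

Using the identities $AT-P=\varepsilon(1-M)$, $BM-P=\varepsilon(1-T)$ and $AB-\delta P=\varepsilon$, we obtain

$$\frac{P'^2-PP''}\varepsilon\ge\frac{A(1-M)(1+\theta f)}T\,T'^2+2T'M'+\frac{B(1-T)(1+\theta g)}M\,M'^2. \tag{C.1}$$

The diagonal coefficients are positive. Also $TM=\varepsilon q(1+\theta)$ and $AB=\varepsilon(1+\theta\delta q)$. The quadratic form in (C.1) is therefore positive semidefinite if and only if

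$$(1+\theta\delta q)(1+\theta f)(1+\theta g)\ge1+\theta. \tag{C.2}$$

A sufficient condition is $\delta q+f+g\ge1$. By (5), $\delta q=1-T-M+P$. Hence $\delta q\ge\max\{0,1-T-M\}$, and (7) implies that condition. □

**Theorem 2.** *Let $\kappa\ge5$, and let all organs be LKB organs with $\xi_j\ge1$. Put $p_0=0$ if $\delta\le1/2$, and $p_0=3-2\sqrt2$ otherwise.*

*(a) The set $\{\mathbf D\ge0:P>p_0\}$ is convex, and $\ln P$ is concave on it.*

*(b) For each $\delta\in[0.99,1)$ there is a model satisfying the hypotheses for which $\ln P$ is not concave on $\{P>0\}$.*

*Proof.* (a) For $\delta=1$ we have $\ln P=-W-Y$, which is concave. Let $\delta<1$. Until Step 3, regard $P$ as a smooth function of the target doses and of independent variables $y_j$.

*Step 1: a bound on the odds.* We claim that $P>p_0$ implies

$$\frac C{1-C}\le2\,\frac T{1-T}. \tag{C.3}$$

For $\delta\le1/2$, this follows from $TM>\varepsilon(1-T)C$. For any $\delta$, failure of (C.3) gives, with $t=T/(1-T)$,

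$$P\le TM<\frac t{(1+t)(1+2t)}\le3-2\sqrt2.$$

This proves the claim. Put $U=-\ln C$. Then (C.3) reads $e^U\ge(1+e^W)/2$, so

$$U\ge W/2,\qquad U\ge W-\ln2. \tag{C.4}$$

*Step 2: verification of (7).* By Lemma 1(b) and (B.1), we may take $r_T=r:=1/(5+2\ell(W))$ and $r_C=R(Y)$. Define $\gamma(u)=(1-R(u))h(u)$, which is decreasing by Lemma 2. Direct substitution gives

$$\gamma(\Psi(y))=\Phi(y)-\frac{y\,\Phi(y)\Phi(-y)}{\Phi'(y)}. \tag{C.5}$$

The values at $y$ and $-y$ sum to one. Hence $g=\gamma(Y)=1-\gamma(U)$.

If $W\le U$, then (6) gives $f\ge\gamma(W)\ge\gamma(U)$, so $f+g\ge1$.

If $U<W$, we prove $f+g\ge T+M$, which is the inequality

$$(1-r)h(W)-e^{-W}\ge\gamma(U)-e^{-U}. \tag{C.6}$$

*Case 1: $W\le1+\ln2$.* By (6), (C.4) and $\kappa_0+2\ln2<5$,

$$1/R(U)\le\kappa_0+2\ln2+2\ell(W)\le1/r.$$

Thus $\gamma(U)\le(1-r)h(U)$. With $r$ held fixed, the derivative of $(1-r)h(u)-e^{-u}$ is at least

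$$h'(u)+e^{-u}=e^{-u}\left[1-\frac{e^u-1-u}{u^2}\right].$$

The fraction increases with $u$ and is less than $0.96$ at $u=1+\ln2$. The derivative is therefore positive on $[U,W]$, and (C.6) follows.

*Case 2: $W>1+\ln2$.* Now $r=1/5$ and $U>1$, so

$$\gamma(U)\le(1-1/\kappa_0)h(U)\le0.671\,h(U).$$

Let $\psi(u)=0.8\,h(u)-e^{-u}$. Then

$$\psi'(u)+0.18\,h(u)=\frac{e^{-u}}{u^2}\Big[u^2+0.8u-(e^u-1)(0.8-0.18u)\Big].$$

The bracket is clearly positive for $u\ge40/9$. For $0<u<40/9$, dropping the negative terms of the power series gives

$$(e^u-1)(0.8-0.18u)=0.8u+\sum_{i\ge2}\frac{0.8-0.18i}{i!}u^i\le0.8u+u^2\left(0.22+\frac{0.26u}6+\frac{0.08u^2}{24}\right).$$

The last parenthesis is less than $1/2$. Hence $\psi'\ge-0.18h$ on $(0,\infty)$. Since $h$ decreases and $W-U\le\ln2$,

$$\psi(W)\ge\psi(U)-0.18\ln2\cdot h(U)\ge0.675\,h(U)-e^{-U}.$$

This proves (C.6). By Lemma 3, $\ln P$ has a negative semidefinite Hessian on $\Omega=\{P>p_0\}$.

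*Step 3: convexity of $\Omega$.* The set $\Omega$ is relatively open. It is also connected: any two of its points can be joined, by segments along which $P$ is nondecreasing, to the point formed from their larger doses and smaller $y_j$.

Consider the pairs in $\Omega\times\Omega$ whose connecting segment lies in $\Omega$. They form a nonempty relatively open set. On each such segment, $P$ is at least the smaller of its endpoint values, by Step 2. This inequality passes to limits, so the set is also relatively closed. It is therefore all of $\Omega\times\Omega$.

Thus $\Omega$ is convex and $\ln P$ is concave on it. Since $P$ decreases in each $y_j$, substituting the convex functions $y_j(\mathbf D)$ proves (a).

(b) Take one target voxel, with $c$ large, and a separate one-voxel organ with the uncorrected LKB model, $m<1/2$ and $\xi=1$. Use the exact defects for $r_T$ and $r_C$. Then (C.1) is an equality, and $T'$ and $M'$ can be chosen freely.

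Choose positive doses such that $C=\Phi(-2)$ and $P=0$. Then $T/(1-T)=\varepsilon C/(1-C)<2.33\times10^{-4}$, so $f\le1/W<0.12$. By (C.5), $g<0.847$, whereas $T+M>0.977$. Hence

$$\delta q+f+g=1-T-M+f+g<1.$$

After a small increase in target dose, $\theta$ is small and positive, and (C.2) fails. Thus $(\ln P)''>0$ in some direction. By continuity, this persists for the fractionation-corrected organ with sufficiently large $\alpha/\beta$. □

## Appendix D.

The next theorem uses no property of the organs other than convexity of $Y$. For $\delta<1$ and $0<p<1$, define

$$\Gamma(p)=\frac{\varepsilon(1+p)\ln(1/p)}{\varepsilon+\delta p},\qquad\Lambda_p(W)=\ln\frac{\varepsilon+\delta e^{-W}}{p+\varepsilon(1-e^{-W})}.$$

The function $\Gamma$ decreases strictly from $\infty$ to $0$, and (8) says that $\Gamma(p^*)=1-\rho$.

**Theorem 3.** *Let $\delta<1$ and $\rho<1$, and let $Y$ be convex. For $p^*\le p<1$, the admissible plans with $W\le\ln(1/p)$ form a convex set, on which $F_p=Y-\Lambda_p(W)$ is convex. Moreover,*

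$$P\ge p\quad\Longleftrightarrow\quad W\le\ln(1/p)\ \text{ and }\ F_p\le0.$$

*Every local maximum of $P$ with value at least $p^*$ is global.*

*Proof.* Since $P=M(\varepsilon+\delta T)-\varepsilon(1-T)$, the quantities $P-p$ and $-F_p$ have the same sign. Together with $P\le T$, this gives the equivalence. The function $W$ is convex by Lemma 1(c). Put

$$\mu=\frac\varepsilon{\varepsilon+\delta T},\qquad\nu=\frac{\varepsilon T}{p+\varepsilon(1-T)}.$$

The first two derivatives of $\Lambda_p$ with respect to $W$ are $-(1-\mu+\nu)$ and $(1-\mu+\nu)(\mu+\nu)$. Along a line, therefore,

$$[\Lambda_p(W)]''=(1-\mu+\nu)\big[(\mu+\nu)W'^2-W''\big], \tag{D.1}$$

where the first factor is positive. By Lemma 1(c), it suffices to show that $W(\mu+\nu)\le1-\rho$.

Write $W=\tau\ln(1/p)$ with $0<\tau\le1$, and put $B_0=\varepsilon+\delta p=p+\varepsilon(1-p)$. By convexity, $p\le T=p^\tau\le1-\tau(1-p)$. It follows that

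$$\varepsilon+\delta T\ge B_0,\qquad p+\varepsilon(1-T)\ge\tau B_0,\qquad\tau+T\le1+p.$$

Consequently,

$$W(\mu+\nu)\le\frac{\varepsilon\ln(1/p)}{B_0}(\tau+T)\le\Gamma(p)\le1-\rho. \tag{D.2}$$

Hence $F_p$ is convex.

Finally, let $\mathbf w$ have value $p\ge p^*$, and let $\tilde{\mathbf w}$ be a better admissible plan. Both satisfy $W\le\ln(1/p)$, and $F_p(\mathbf w)=0>F_p(\tilde{\mathbf w})$. Then $F_p<0$, and so $P>p$, at every point of the connecting segment other than $\mathbf w$. Thus $\mathbf w$ is not a local maximiser. □

## Appendix E.

The last two theorems use the following RS organs, irradiated by one bixel of weight $w$.

Fix $s,\sigma,w_0>0$. For $L>1$, let a voxel of relative volume $1/L$ receive dose $w$, and let the rest of the organ receive no dose. Take $\alpha=L\sigma$ and $\ln(sN_0)=L\sigma w_0$, and keep $\beta$ fixed. The function $G(x)-\max\{x,0\}$ is bounded, and $G(x)\to0$ as $x\to-\infty$. By (4), the NTCP of this organ therefore converges, uniformly on bounded intervals as $L\to\infty$, to

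$$C_\infty(w)=\big(1-e^{-\sigma\max\{w-w_0,0\}}\big)^{1/s}. \tag{E.1}$$

**Theorem 4.** *Fix target parameters $\alpha,\beta,n$ and $D_{\min}$ with $\rho<1$. Suppose that either*

*(a) $s=1$, $\delta<1$ and $0<p<p^*$; or*

*(b) $s>1$, $0\le\delta\le1$ and $0<p<1$.*

*Then there are problems with one bixel, one target voxel and one RS organ of seriality $s$, in which $P$ has a false maximum with value arbitrarily close to $p$.*

*Proof.* Let the target dose be $w$, with admissible set $w\ge D_{\min}$. Choose $w_0>D_{\min}$, and choose $c$ so that $T(w_0)=p$. Let $P_\infty$ be obtained from (5) and (E.1). Then $P_\infty(w_0)=p$, and $P_\infty<p$ on $[D_{\min},w_0)$. We find $\sigma>0$ and $w_0<w_1<w_2$ such that

$$P_\infty<p\ \text{ on }(w_0,w_1],\qquad P_\infty(w_2)>p. \tag{E.2}$$

(a) Here $\Gamma(p)>1-\rho$. Take $w_0$ so close to $D_{\min}$ that the exact defect $r$ of $W$ at $w_0$ satisfies $\Gamma(p)>1-r$. At $T=p$ we have $W(\mu+\nu)=\Gamma(p)$. By (D.1), the function $\chi(w)=\Lambda_p(W(w))$ satisfies

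$$\chi(w_0)=0,\qquad\chi'(w_0)>0,\qquad\chi''(w_0)>0.$$

We can therefore choose $w_2>w_0$ and $\sigma$ with

$$\chi'(w_0)<\sigma<\frac{\chi(w_2)}{w_2-w_0}.$$

For $w>w_0$, the sign of $P_\infty-p$ is that of $\chi(w)-\sigma(w-w_0)$. This gives (E.2) for $w_1$ close to $w_0$.

(b) Fix any $w_2>w_0$. Since $T(w_2)>p$, we have $P_\infty(w_2)>p$ for small $\sigma$. The function $C_\infty$ has infinite right derivative at $w_0$, whereas $T'$ is finite. As $P=T-C(\varepsilon+\delta T)$, we again obtain (E.2).

In both cases, let $L\to\infty$. By uniform convergence, the maximum of $P$ on $[D_{\min},w_1]$ tends to $p$. For large $L$ it is attained at an interior point and is smaller than $P(w_2)$. □

Taking $\delta=1$ in (b) shows that $-\ln P_+^1=W+Y$ need not be convex. Since $W$ is convex, $Y=-\ln(1-\mathrm{NTCP})$ is nonconvex for some RS organ of each seriality $s>1$.

**Theorem 5.** *Fix any one-voxel target. There is no strictly increasing $H:(0,1)\to\mathbb R$ such that $H(T)$ is concave in the dose and $H(\mathrm{NTCP})$ is convex in the dose for every RS organ with $s=1$.*

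*Proof.* Suppose that such an $H$ exists. The function $T$ maps $(0,\infty)$ homeomorphically onto $J=(e^{-c},1)$. Concavity of $H(T)$ thus makes $H$ continuous on $J$.

Pass to the limit (E.1) with $s=\sigma=1$. Pointwise limits of convex functions are convex, so $\tilde H(x)=H(1-e^{-x})$ is convex on the interval where $1-e^{-x}\in J$. It is also strictly increasing.

The function $G$ is increasing and strictly convex, because $G'(x)=t/(e^t-1)$ with $t=e^{-x}$. Since $E$ is convex and strictly increasing, the composition

$$H(T(D))=\tilde H\big(G(E(D)-\ln c)\big)$$

is strictly convex for $D>0$. This contradicts its concavity. □
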